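\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.65cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Lset}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sad}{s_{\mathrm{ad}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\title{Adaptive Stabilizability of Continuous-Time Markov Jump\\ Linear Stochastic Systems without Mode Distinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
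This paper concerns continuous-time Markov jump linear systems with known candidate modes, a hidden mode process, and independent nondegenerate additive noise. We determine exactly when feedback from the state history can achieve an ultimate mean-square bound independent of the initial condition. Neither distinguishability of the modes nor irreducibility of the chain is assumed. The criterion consists of the usual coupled Riccati equations and a least-squares condition on each of finitely many controllable subspaces, with observations that do not depend on the control. We also find the optimal decay rate. Under an algebraic condition strictly weaker than the rank condition of Z.~Guo (2026), the Riccati equations alone suffice. For irreducible chains, this extends Guo's equivalence between adaptive and non-adaptive stabilizability. In general the equivalence fails, and increasing the noise can make an adaptively unstabilizable system stabilizable.
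\end{abstract}

\section{Introduction}
Feedback is needed because plants are imperfectly known, and a basic task of control theory is to describe how much uncertainty it can overcome~\cite{Guo2020}. Component failures and changes of operating point create uncertainty that renews itself, so identifying the plant once is not enough. Markov jump linear systems model this by letting a finite Markov chain select the current dynamics~\cite{CFT}. Suppose that the candidate dynamics and the transition rates are known, but the chain is hidden. Which systems can then be stabilized from the state history alone?

For an observed mode the answer is classical. Mean-square stabilizability is equivalent to the existence of a positive definite solution of coupled algebraic Riccati equations; see Ji and Chizeck~\cite{JC} and Fang and Loparo~\cite{FL}.

For a hidden mode, most results are sufficient conditions attached to a particular design. Caines and Zhang~\cite{CZ} and Bercu, Dufour, and Yin~\cite{BDY} built feedback laws from the posterior distribution of the mode. Battistelli~\cite{Bat} treated unknown switching that is slow on average, under a mode-observability condition. Other designs assume that a cluster containing the mode, or another partial mode signal, is supplied to the controller~\cite{Ogura,Persiani}.

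Exact criteria have relied on distinguishability of the modes. In discrete time, Xue and L.~Guo~\cite{XG} obtained one under a full-rank condition, and their equations differ from those for an observed mode. In continuous time, Z.~Guo~\cite{ZGuo} recently proved that hiding the mode does not affect stabilizability. That theorem is the closest predecessor of this work. It assumes an irreducible chain, nondegenerate noise, and a common linear feedback that separates the trajectories of every two modes from every nonzero state.

Two effects must be understood before the last assumption can be removed. An input applied in one mode can move the state into a direction that separates two other modes later. This is an instance of the dual effect of control~\cite{BT}. In addition, the noise can excite directions that no input reaches, and so reveal partial information about the mode.

We obtain three results, all for nondegenerate noise independent of the chain. First, with no distinguishability or irreducibility assumption, we characterize the systems for which adaptive feedback can achieve an ultimate mean-square bound independent of the initial condition, and we find the optimal decay rate. The criterion involves only problems without dual effect. Second, we prove the full conclusion of~\cite[Theorem~3.1]{ZGuo} for irreducible chains under a strictly weaker algebraic condition. It covers all systems with distinct input-to-state transfer functions, all scalar or two-mode systems, and all planar systems with distinct modes. Third, we give a three-dimensional system with distinct modes whose adaptive stabilizability depends on the noise covariance. Thus no general criterion can be stated in terms of the system matrices and transition rates alone.

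Several ingredients come from earlier work. Comparing model residuals, and perturbing a controller off the zeros of a polynomial, are devices from~\cite{XG,ZGuo}. Subtracting the controlled response from the observation goes back to the separation theorem~\cite{Wonham}. We also use the realization of a switched controllable subspace by one switching sequence~\cite{SGL,XW}, and an elementary form of the compactness of astral space~\cite{DST}. The versions needed here are proved below.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proof} proves the first two. Section~\ref{sec:conclusion} contains closing remarks. The examples and three technical proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The largest real part of an eigenvalue of $H$ is $s(H)$. The letter $C$ stands for finite constants that may change from line to line, and $\log0=-\infty$.

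\section{Model and Preliminaries}\label{sec:model}
Let $\theta$ be a right-continuous, time-homogeneous Markov chain on $\Sset=\{1,\dots,N\}$ with generator $\Lambda=(\lambda_{ij})$, where $\lambda_{ij}$ is the rate from $i$ to $j$. Let $W$ be a standard vector Brownian motion. The system is
\begin{equation}\label{eq:model}
dx_t=(A_{\theta_t}x_t+B_{\theta_t}u_t)\,dt+D\,dW_t,\qquad x_0=\xi\in\R^n,\quad u_t\in\R^m.
\end{equation}
The matrices $A_i,B_i,D,\Lambda$ are known, and $\Sigma=DD^\top$.

Let $\Prob_i$ and $\E_i$ refer to $\theta_0=i$. We write $\E_{\xi,i}$ to display the initial state as well. To treat all initial modes at once, put $\bar\Prob=\sum_i\Prob_i$ and $\Eb=\sum_i\E_i$. All filtrations are completed under $\bar\Prob$ and made right-continuous. The one generated by $(\theta,W)$ is $(\mathcal G_t)$.

\begin{definition}
A causal Borel path rule is an \emph{admissible feedback} if, from each initial pair $(\xi,i)$, the closed loop has a unique non-explosive strong solution with $\E_{\xi,i}\int_0^T|u_t|^2dt<\infty$ for all $T<\infty$. It is \emph{adaptive} if $u_t=\mu_t(x_{[0,t]})$, and \emph{non-adaptive} if it may also use $\theta_{[0,t]}$.
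\end{definition}

\begin{definition}
System~\eqref{eq:model} is \emph{adaptively} (or \emph{non-adaptively}) \emph{stabilizable} if an admissible feedback of that kind gives
\begin{equation}\label{eq:weak}
\sup_{t\ge0}\E_{\xi,i}|x_t|^2<\infty\qquad\text{for every }(\xi,i).
\end{equation}
It is \emph{strongly adaptively stabilizable} if an admissible adaptive feedback gives
\begin{equation}\label{eq:strong}
\sup_{\xi,i}\ \limsup_{t\to\infty}\E_{\xi,i}|x_t|^2<\infty.
\end{equation}
\end{definition}

Admissibility and~\eqref{eq:weak} are the notions of~\cite{ZGuo}. Second moments are bounded on bounded time intervals, so~\eqref{eq:strong} implies~\eqref{eq:weak}.

Let $\Phi(t,s)$ be the transition matrix of $\dot y=A_{\theta_t}y$. The \emph{free state} $z^\zeta$ and the \emph{noise-free response} $y^{\eta,v}$ are defined by
\[
dz_t=A_{\theta_t}z_t\,dt+D\,dW_t,\quad z_0=\zeta;\qquad
\dot y_t=A_{\theta_t}y_t+B_{\theta_t}v_t,\quad y_0=\eta.
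\]
For every $\zeta$, the solution of~\eqref{eq:model} satisfies
\begin{equation}\label{eq:split}
x=z^\zeta+y^{\xi-\zeta,u}.
\end{equation}

\section{Main Results}\label{sec:results}
Assumption A1 is in force throughout. Assumption A2 is used only where it is mentioned.

\medskip\noindent\textbf{A1.} $\Sigma\succ0$, and $W$ is independent of $\theta$.

\medskip\noindent\textbf{A2.} The generator $\Lambda$ is irreducible.

\medskip
The problem with an observed mode is governed by the coupled Riccati equations
\begin{equation}\label{eq:riccati}
A_i^\top P_i+P_iA_i+\sum_j\lambda_{ij}P_j-P_iB_iB_i^\top P_i+I_n=0,\qquad i\in\Sset,
\end{equation}
and by the exponent
\[
s_*=\inf_{G_1,\dots,G_N}s\Bigl(\diag_i\bigl(I_n\otimes(A_i-B_iG_i)+(A_i-B_iG_i)\otimes I_n\bigr)+\Lambda^\top\otimes I_{n^2}\Bigr).
\]

The hidden-mode problem needs further data. Call a nonempty set $S\subseteq\Sset$ \emph{connected} if each of its modes leads to every other through jumps of positive rate inside $S$. Singletons are connected. Let $R_S$ be the smallest subspace that contains $\im B_i$ and is $A_i$-invariant for all $i\in S$, and put
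\[
\Lset=\{R_S:S\text{ is connected}\}.
\]
For $R$ in this finite family, define
\[
\Sset_R=\{i:A_iR\subseteq R,\ \im B_i\subseteq R\},\qquad
\tau_R=\inf\{t\ge0:\theta_t\notin\Sset_R\}.
\]
The \emph{label} on $R$ of a mode $i\in\Sset_R$ is the pair $(A_i|_R,B_i)$. Let $\ell_t$ be the label of $\theta_t$ for $t<\tau_R$, and a fixed extra symbol afterwards. Let $\mathcal Y^{R,\zeta}$ be the filtration generated by $(\ell,z^\zeta)$. Define
\begin{equation}\label{eq:J}
J_R(T,\zeta)=\inf_U\Eb\bigl[\|X_T\|^2\ind_{\{T<\tau_R\}}\bigr],\qquad
\dot X_t=A_{\theta_t}X_t+B_{\theta_t}U_t.
\end{equation}
Here $X_0$ is the inclusion $R\to\R^n$, and $U$ ranges over the square-integrable $\mathcal Y^{R,\zeta}$-progressive processes on $[0,T]$ whose values are linear maps $R\to\R^m$. The filtration does not depend on $U$, so~\eqref{eq:J} is an ordinary least-squares problem in a Hilbert space. Finally, set
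\[
s_R=\limsup_{T\to\infty}\frac1T\log\sup_{\zeta\in\R^n}J_R(T,\zeta),\qquad
\sad=\max\Bigl\{s_*,\ \max_{R\in\Lset}s_R\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Assume A1. Then conditions \textnormal{(i)--(iv)} are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] System~\eqref{eq:model} is strongly adaptively stabilizable.
\item[\textnormal{(ii)}] There are an admissible adaptive feedback and constants $C,\gamma>0$ such that
\begin{equation}\label{eq:exp}
\E_{\xi,i}(|x_t|^2+|u_t|^2)\le Ce^{-\gamma t}|\xi|^2+C\qquad\text{for all }t,\xi,i.
\end{equation}
\item[\textnormal{(iii)}] Equations~\eqref{eq:riccati} have a positive definite solution, and for every $R\in\Lset$ and $\zeta\in\R^n$ there is an integer $T\ge1$ with $J_R(T,\zeta)<1$.
\item[\textnormal{(iv)}] $\sad<0$.
\end{enumerate}
When they hold, the supremum of the rates $\gamma$ attainable in~\eqref{eq:exp} is $-\sad$. If $\sad>0$, no admissible adaptive feedback achieves even~\eqref{eq:weak}.
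\end{theorem}

The distinguishability assumption of~\cite{ZGuo} is A3 below. We replace it by A3$'$, which can be checked by finitely many rank computations.

\medskip\noindent\textbf{A3.} For some $L$, with $F_i=A_i-B_iL$, the pair $(F_i-F_j,F_i)$ is observable whenever $i\ne j$.

\medskip\noindent\textbf{A3$'$.} For each $R\in\Lset$, either all modes of $\Sset_R$ have the same label, or every $i\in\Sset_R$ that shares its label with another mode has $B_i=0$ or $\im B_i=R$.

\begin{theorem}\label{thm:riccati}
Under A1 and A3$'$, we have $\sad=s_*$. If A2 also holds, then adaptive stabilizability, strong adaptive stabilizability, non-adaptive stabilizability, positive definite solvability of~\eqref{eq:riccati}, and $s_*<0$ are all equivalent. Each of the following implies A3$'$:
\begin{enumerate}
\item[\textnormal{(a)}] A3 holds;
\item[\textnormal{(b)}] the transfer functions $(sI_n-A_i)^{-1}B_i$ are pairwise distinct;
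\item[\textnormal{(c)}] $N\le2$ or $n=1$;
\item[\textnormal{(d)}] $n=2$ and the pairs $(A_i,B_i)$ are pairwise distinct.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:example}
There is a system with $n=3$, $m=1$, $N=4$, pairwise distinct $(A_i,B_i)$, an irreducible chain, and $s_*<0$, with the following property. For $D=\diag(1,1,\sigma)$, it is not adaptively stabilizable if $0<\sigma\le1$, and it is strongly adaptively stabilizable for all sufficiently large $\sigma$.
\end{theorem}

\begin{remark}
Case (a) of Theorem~\ref{thm:riccati} contains~\cite[Theorem~3.1]{ZGuo} and adds that every positive decay rate below $-s_*$ is attainable. Appendix~\ref{app:cross} gives a system that satisfies A3$'$ but none of (a)--(d). Theorem~\ref{thm:example}, proved in Appendix~\ref{app:noise}, shows that the dimension in (d) cannot be raised.
\end{remark}

\begin{remark}\label{rem:limits}
The criterion of Theorem~\ref{thm:main} is variational, and the feedback is obtained by compactness rather than by a formula. For the weaker notion~\eqref{eq:weak} under A1--A2, one boundary case remains undecided, namely $s_*<0=\sad$. It cannot occur under A3$'$.
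\end{remark}

\section{Proof of the Main Results}\label{sec:proof}
\subsection{Auxiliary lemmas}
Let $J_*(T)$ be the infimum of $\Eb\|X_T\|^2$ for the equation in~\eqref{eq:J}, when $X_0=I_n$ and $U$ is square-integrable and progressive for the filtration of $\theta$. The first lemma collects classical facts~\cite{JC,FL,CFT}.

\begin{lemma}\label{lem:classical}
Let $\alpha\in\R$.
\begin{enumerate}
\item[\textnormal{(a)}] $s_*<\alpha$ if and only if there are $G_i$ and $P_i\succ0$ with
\begin{equation}\label{eq:lyap}
2y^\top P_i(A_i-B_iG_i)y+\sum_j\lambda_{ij}y^\top P_jy<\alpha\,y^\top P_iy,\qquad y\ne0,\quad i\in\Sset.
\end{equation}
The input $v=-G_\theta y$ then gives $\E_i|y^{\eta,v}_t|^2\le Ce^{\alpha't}|\eta|^2$ for some $\alpha'<\alpha$.
\item[\textnormal{(b)}] Equations~\eqref{eq:riccati} have a positive definite solution if and only if $s_*<0$.
\item[\textnormal{(c)}] If $J_*(T)<e^{\alpha T}$ for some $T>0$, then $s_*<\alpha$.
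\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $A_i$ by $A_i-\frac\alpha2I_n$ reduces to $\alpha=0$. Part (a) is then the coupled Lyapunov criterion for mean-square stability~\cite[Chapter~3]{CFT}.

Suppose that $\E_i\int_0^\infty(|y|^2+|v|^2)dt$ can be made finite from every initial pair when $\theta$ is observed. The finite-horizon value matrices solve the coupled Riccati differential equations, increase with the horizon, and are bounded. Their limits are a positive definite solution of~\eqref{eq:riccati}. Any such solution gives~\eqref{eq:lyap} with $G_i=B_i^\top P_i$, and~\eqref{eq:lyap} gives finite cost. This proves (b). If $J_*(T)<1$, repeating a nearly optimal control on successive intervals of length $T$ gives finite cost, which proves (c).
\end{proof}

The next lemma gives necessity. Its proof is in Appendix~\ref{app:projection}.

\begin{lemma}\label{lem:projection}
For an admissible adaptive feedback, put $\varphi_T(\xi)=\sum_i\E_{\xi,i}|x_T|^2$. If $(e_p)$ is an orthonormal basis of $R\in\Lset$ and $c>0$, then
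\begin{equation}\label{eq:projection}
J_R(T,\zeta)\le\frac2{c^2}\sum_p\bigl(\varphi_T(\zeta+ce_p)+\varphi_T(\zeta)\bigr).
\end{equation}
The same bound holds for $J_*(T)$, with an orthonormal basis of $\R^n$.
\end{lemma}

A large state may have components that are only as large as the noise. The following form of the compactness in~\cite{DST} separates the two kinds of component.

\begin{lemma}\label{lem:subsequence}
Every sequence in $\R^n$ has a subsequence $(\xi_k)$ for which there are a subspace $\mathcal E$ and a point $\zeta$ with these properties. The distance from $\xi_k$ to $\mathcal E$ is bounded. For every $M\in\R^{n\times n}$, we have $M(\xi_k-\zeta)\to0$ if $M\mathcal E=0$, and $|M\xi_k|\to\infty$ otherwise.
\end{lemma}
\begin{proof}
Among the subspaces at bounded distance from some subsequence, take $\mathcal E$ of least dimension. Thin that subsequence so that its projections onto $\mathcal E^\perp$ converge, and call the limit $\zeta$. This settles the case $M\mathcal E=0$. Suppose $M\mathcal E\ne0$. A further subsequence with $M\xi_k$ bounded would be at bounded distance from the smaller subspace $\mathcal E\cap\ker M$, which is impossible.
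\end{proof}

We now describe the data used by the controller. Let $h\in\{1,\frac12,\frac14,\dots\}$ and $I_l=[lh,(l+1)h)$. An input that is constant on every $I_l$, for some such $h$, is a \emph{step input}. We identify it with the vector $(v^{(0)},v^{(1)},\dots)$ of its values. The residual of mode $j$ on $I_l$ is
\[
r_{jl}(x,u)=x_{(l+1)h}-x_{lh}-\int_{I_l}(A_jx_t+B_ju_t)\,dt.
\]
For step inputs on this grid, linearity gives $r_{jl}(y^{\eta,v},v)=M_{jl}\eta+L_{jl}v$. The linear maps $M_{jl},L_{jl}$ depend only on $\theta$ and $h$, and $L_{jl}v$ involves only $v^{(0)},\dots,v^{(l)}$. Both maps vanish if $\theta\equiv j$ on $I_l$. By~\eqref{eq:split},
\begin{equation}\label{eq:residual}
r_{jl}(x,u)=r_{jl}(z^\zeta,0)+M_{jl}(\xi-\zeta)+L_{jl}u.
\end{equation}
Let $\mathbb K=\R^n\cup\{\infty\}$ be the one-point compactification. Given $\mathcal E$ and $\zeta$, define $\mathbb K$-valued arrays by
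\[
Z^\circ_{jl}=\begin{cases}r_{jl}(z^\zeta,0),&M_{jl}\mathcal E=0,\\ \infty,&\text{otherwise},\end{cases}
\qquad
Z_{jl}=\begin{cases}Z^\circ_{jl},&L_{jl}=0,\\ \infty,&\text{otherwise}.\end{cases}
\]
Neither array depends on a control.

A \emph{rule} $f$ consists of an integer horizon $T\ge1$, a step $h$, and continuous maps $f_l:\mathbb K^{Nl}\to\R^m$ for $0\le l<T/h$. For an array $d$, the step input $f[d]$ takes the value $f_l\bigl((d_{jl'})_{j\in\Sset,\,l'<l}\bigr)$ on $I_l$. A \emph{labelled rule} for $R$ is defined in the same way, except that $f_l$ also depends on $\ell_0,\ell_h,\dots,\ell_{lh}$ and its values are linear maps $R\to\R^m$. Its output is written $f[\ell,d]$.

We restrict the $f_l$ to fixed countable, uniformly dense sets that are closed under adding constants with rational entries. There are then countably many rules, and each is bounded.

Let $\mathcal Z^{\zeta,\eta}$ be the filtration generated by $z^\zeta$ and the responses $y^{\eta,v}$ to all deterministic step inputs $v$. The next lemma, proved in Appendix~\ref{app:density}, shows that the arrays retain this information as $h\to0$.

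\begin{lemma}\label{lem:density}
Fix $\mathcal E$, $\zeta$, $\eta\in\mathcal E$, and an integer $T\ge1$. In $L^2(dt\otimes\bar\Prob)$ on $[0,T]$:
\begin{enumerate}
\item[\textnormal{(a)}] every $\mathcal Z^{\zeta,\eta}$-progressive input is a limit of inputs $f[Z]$;
\item[\textnormal{(b)}] every control $U$ allowed in~\eqref{eq:J} is a limit of controls $f[\ell,Z^\circ]$.
\end{enumerate}
\end{lemma}

The subspace reachable along the mode path is $\mathcal R_t=\sum_{s\le t}\Phi(t,s)R_{\{\theta_s\}}$. Call $R\in\Lset$ \emph{active} at time $t$ if $\theta_t\in\Sset_R$ and $R\subseteq\mathcal R_t$. In particular, $R_{\{\theta_t\}}$ is always active. The following lemma is proved in Appendix~\ref{app:active}.

\begin{lemma}\label{lem:active}
\textnormal{(a)} Activity is constant on each holding interval of $\theta$. An active $R$ stays active until $\theta$ leaves $\Sset_R$.

\textnormal{(b)} For any $\zeta,\eta$, the field $\mathcal Z^{\zeta,\eta}_t$ determines which subspaces are active at $t$, and the label of $\theta_t$ on each of them.

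\textnormal{(c)} There is a deterministic $K$ such that, almost surely, $[0,\infty)$ is a union of at most $K$ intervals, on each of which one subspace is active throughout.
\end{lemma}

The last lemma turns pointwise bounds on $J_R$ into a uniform control law.

\begin{lemma}\label{lem:subsystem}
Let $R\in\Lset$ and $\alpha\in\R$. Suppose that for each $\zeta$ there is an integer $T\ge1$ with $J_R(T,\zeta)<e^{\alpha T}$. Then $s_R<\alpha$. If also $s_*<\alpha$, there is a causal Borel law that computes a step input $v$ on $[0,\tau_R)$ from $\ell$, $z^\zeta$, and $y=y^{\eta,v}$, such that
\begin{equation}\label{eq:phase}
\E_i\Bigl[\sup_{t<\tau_R}e^{-\alpha t}|y_t|^2+\int_0^{\tau_R}e^{-\alpha t}(|y_t|^2+|v_t|^2)\,dt\Bigr]\le C|\eta|^2
\end{equation}
for all $i\in\Sset_R$ and $\zeta,\eta\in\R^n$.
\end{lemma}
\begin{proof}
Enumerate the pairs $(f,q)$ of a labelled rule and a rational $q\in(0,1)$. Say that a pair \emph{serves} $\xi$ if the control $f[\ell,r(z^\xi,0)]$ has cost at most $qe^{\alpha T}$ in~\eqref{eq:J}, where $T$ is the horizon of $f$. By bounded convergence, the set served by a pair is closed.

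Finitely many pairs serve all of $\R^n$. Otherwise, choose a sequence whose $k$th term is served by none of the first $k$ pairs, and apply Lemma~\ref{lem:subsequence}. By~\eqref{eq:residual}, $r_{jl}(z^{\xi_k},0)\to Z^\circ_{jl}$ in $\mathbb K$ on every grid. The hypothesis at $\zeta$ and Lemma~\ref{lem:density}(b) give a pair for which $f[\ell,Z^\circ]$ has cost below $qe^{\alpha T}$. By bounded convergence, this pair serves $\xi_k$ for all large $k$, a contradiction.

Let $q<1$ and $\bar T$ now be the largest factor and horizon in the finite family. Let $\Pi$ be the orthogonal projection onto $R$, and $\Pi^\perp=I_n-\Pi$. Put $t_0=0$. At time $t_k$, start the first rule in the family that serves $z^\zeta_{t_k}$. Let $U^{(k)}$ be its output and $t_{k+1}-t_k$ its horizon. Apply $v_t=U^{(k)}_t\Pi y_{t_k}$ until $t_{k+1}$, and set $v=0$ from $\tau_R$ on. Then
\begin{equation}\label{eq:block}
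|y_t|+|v_t|\le C|y_{t_k}|,\qquad t_k\le t<t_{k+1}.
\end{equation}
Define $a_k,b_k\ge0$ by
\[
a_k^2=\E_i\bigl[e^{-\alpha t_k}|\Pi y_{t_k}|^2\ind_{\{t_k<\tau_R\}}\bigr],\qquad
b_k^2=\E_i\bigl[e^{-\alpha t_k}|\Pi^\perp y_{t_k}|^2\ind_{\{t_k<\tau_R\}}\bigr].
\]
The state $y_{t_{k+1}}$ is the controlled response from $\Pi y_{t_k}$ plus $\Phi(t_{k+1},t_k)\Pi^\perp y_{t_k}$. The strong Markov property of $(\theta,z^\zeta)$ and Minkowski's inequality give
\begin{equation}\label{eq:ab}
a_{k+1}\le\sqrt q\,a_k+Cb_k.
\end{equation}

If $\eta\in R$, then $b_k=0$, and $v$ is linear in $\eta$ and $\mathcal Y^{R,\zeta}$-progressive. By~\eqref{eq:block}--\eqref{eq:ab}, $J_R(t,\zeta)\le Ce^{\alpha t}\sum_{k\ge t/\bar T-1}q^k$ uniformly in $\zeta$. Hence $s_R<\alpha$.

Now let $s_*<\alpha$ and $\eta\in\R^n$. Before $\tau_R$, the component $\Pi^\perp y$ solves $\frac d{dt}\Pi^\perp y=\Pi^\perp A_\theta\Pi^\perp y$ whatever the input. We may therefore estimate it using the feedback of Lemma~\ref{lem:classical}(a). The $t_k$ are distinct integers, so
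\[
\sum_kb_k^2\le\sum_{t=0}^\infty e^{-\alpha t}\E_i\bigl[|\Pi^\perp y_t|^2\ind_{\{t<\tau_R\}}\bigr]\le C|\eta|^2.
\]
Then~\eqref{eq:ab} gives $\sum_ka_k^2\le C|\eta|^2$, and~\eqref{eq:block} gives~\eqref{eq:phase}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The implication (ii)$\Rightarrow$(i) is immediate.

\medskip\noindent\textbf{(i)$\Rightarrow$(iii).}
By~\eqref{eq:strong}, $\limsup_T\varphi_T(\xi)\le C$ with $C$ independent of $\xi$. In Lemma~\ref{lem:projection}, let $T\to\infty$ and then $c\to\infty$. This gives $J_R(T,\zeta)\to0$ and $J_*(T)\to0$. Lemma~\ref{lem:classical}(b),(c) supplies the solution of~\eqref{eq:riccati}.

\medskip\noindent\textbf{(iii)$\Rightarrow$(iv).}
Apply Lemma~\ref{lem:classical}(b), and Lemma~\ref{lem:subsystem} with $\alpha=0$.

\medskip\noindent\textbf{(iv)$\Rightarrow$(ii).}
Fix any $\gamma\in(0,-\sad)$. Lemma~\ref{lem:subsystem} applies to every $R\in\Lset$ with $\alpha=-\gamma$.

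\medskip\noindent\textit{Step 1. Control with the information $\mathcal Z^{\zeta,\eta}$.}
Fix $\zeta,\eta$ and order $\Lset$ cyclically. At time $0$, select the first active subspace $R$. Run its law from Lemma~\ref{lem:subsystem} until $\theta$ leaves $\Sset_R$, which is when $R$ ceases to be active. Then select the next active subspace in the cyclic order, and start its law from the current values of $z^\zeta$ and $y$. Continue in this way.

The resulting input $v$ is $\mathcal Z^{\zeta,\eta}$-progressive. Indeed, Lemma~\ref{lem:active}(b) supplies the switching times and the labels. The kernel $\Phi(t,s)B_{\theta_s}$, $s<t$, is determined by the responses to step inputs. Hence the state
\[
y_t=y^{\eta,0}_t+\int_0^t\Phi(t,s)B_{\theta_s}v_s\,ds
\]
can be computed from the inputs already chosen.

While a subspace is active, the selection can neither skip it nor leave it. Each interval in Lemma~\ref{lem:active}(c) therefore contains at most $|\Lset|$ switches, and there are at most $K|\Lset|$ in total. Apply~\eqref{eq:phase} and the strong Markov property at each switch. The supremum in~\eqref{eq:phase} controls the initial state of the next phase, so we obtain
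\[
\Eb\int_0^\infty e^{\gamma t}(|y_t|^2+|v_t|^2)\,dt<\infty.
\]
Since $|y_T|^2\le C\int_{T-1}^T(|y_t|^2+|v_t|^2)\,dt$, it follows that
\begin{equation}\label{eq:ideal}
e^{\gamma T}\,\Eb|y^{\eta,v}_T|^2\longrightarrow0\qquad(T\to\infty).
\end{equation}

\medskip\noindent\textit{Step 2. Recovering this information by probing.}
For a rule $f$ and an initial state $\xi\ne0$, consider the feedback
\begin{equation}\label{eq:feedback}
u=|\xi|\,f[r(x,u)]\qquad\text{on }[0,T).
\end{equation}
It is defined recursively, because its value on $I_l$ uses only earlier intervals. Enumerate the pairs $(f,q)$ with rational $q\in(0,1)$. Say that a pair \emph{contracts} $\xi$ if~\eqref{eq:feedback} gives
\[
\Eb|x_T|^2\le qe^{-\gamma T}|\xi|^2.
\]
The set of such $\xi$ is Borel. We claim that finitely many pairs suffice to contract all states outside some ball.

If not, choose a sequence whose $k$th term has norm at least $k$ and is contracted by none of the first $k$ pairs. Apply Lemma~\ref{lem:subsequence}, and thin the subsequence so that $\xi_k/|\xi_k|\to\eta$. Then $\eta\in\mathcal E$. By~\eqref{eq:ideal} and Lemma~\ref{lem:density}(a), some rule $f$ satisfies
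\begin{equation}\label{eq:margin}
\Eb\bigl|y_T^{\eta,f[Z]}\bigr|^2<e^{-\gamma T}.
\end{equation}

For $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, let $f^\varepsilon$ be the rule obtained by adding $(\varepsilon,\varepsilon^2,\dots,\varepsilon^{mT/h})$ to the vector of all input values. Put $v^\varepsilon=f^\varepsilon[Z]$. Let $\Omega_\varepsilon$ be the event that
\[
M_{jl}\eta+L_{jl}v^\varepsilon\ne0\qquad\text{for all }j\text{ and }l<T/h\text{ with }L_{jl}\ne0.
\]
On each sample path, these finitely many expressions are nonconstant vector polynomials in $\varepsilon$. Each path therefore belongs to all but finitely many $\Omega_\varepsilon$, and $\bar\Prob(\Omega_\varepsilon^c)\to0$ as $\varepsilon\to0$.

Run~\eqref{eq:feedback} with $f^\varepsilon$ from $\xi_k$. We show by induction on $l$ that, on $\Omega_\varepsilon$,
\[
r_{jl}(x,u)\longrightarrow Z_{jl}\qquad(k\to\infty).
\]
Suppose this holds for all earlier intervals. By continuity of the rule, $u/|\xi_k|\to v^\varepsilon$ on $I_0,\dots,I_l$. If $L_{jl}=0$, then~\eqref{eq:residual} and Lemma~\ref{lem:subsequence} give $r_{jl}\to Z^\circ_{jl}=Z_{jl}$. If $L_{jl}\ne0$, then $r_{jl}/|\xi_k|\to M_{jl}\eta+L_{jl}v^\varepsilon\ne0$, so $r_{jl}\to\infty=Z_{jl}$. This completes the induction.

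Consequently $x_T/|\xi_k|\to y_T^{\eta,v^\varepsilon}$ on $\Omega_\varepsilon$. On every path, $|x_T|\le C|\xi_k|+|z^0_T|$, with $C$ independent of $k$ and $\varepsilon$. Dominated convergence gives
\[
\limsup_{k\to\infty}\frac{\Eb|x_T|^2}{|\xi_k|^2}
\le\Eb\bigl|y_T^{\eta,v^\varepsilon}\bigr|^2+C^2\,\bar\Prob(\Omega_\varepsilon^c).
\]
By~\eqref{eq:margin}, the right side is below $e^{-\gamma T}$ for small $\varepsilon$. Thus one pair $(f^\varepsilon,q)$ contracts $\xi_k$ for all large $k$. This contradiction proves the claim.

\medskip\noindent\textit{Step 3. The feedback and its moment bound.}
Put $t_0=0$. If $x_{t_k}$ lies outside the ball of Step~2, run~\eqref{eq:feedback} with the first pair in the finite family that contracts $x_{t_k}$. Otherwise use $u=0$ for one unit of time. Let $t_{k+1}$ be the end of this block. It is a $\mathcal G_{t_k}$-measurable integer, and the block lengths are bounded.

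The input is constant on the intervals of one fixed grid, and each value is a Borel function of the past states. Solving a linear equation on each grid interval gives a unique strong solution. On each block, $|u_t|\le C|x_{t_k}|$. The feedback is therefore admissible and adaptive.

Let $q<1$ be the largest factor in the finite family, and write $\E=\E_{\xi,i}$. The strong Markov property gives
\[
\E\bigl[e^{\gamma t_{k+1}}|x_{t_{k+1}}|^2\mid\mathcal G_{t_k}\bigr]\le e^{\gamma t_k}\bigl(q|x_{t_k}|^2+C\bigr).
\]
Fix $t$ and put $c_k=\E[e^{\gamma t_k}|x_{t_k}|^2\ind_{\{t_k\le t\}}]$. Then $c_k=0$ for $k>t$, and $c_{k+1}\le qc_k+C\,\E[e^{\gamma t_k}\ind_{\{t_k\le t\}}]$. Summing over $k$ gives
\[
(1-q)\sum_kc_k\le|\xi|^2+C\sum_{s=0}^{\lfloor t\rfloor}e^{\gamma s}\le|\xi|^2+Ce^{\gamma t}.
\]
The event $\{t_k\le t<t_{k+1}\}$ belongs to $\mathcal G_{t_k}$, and $t-t_k$ is bounded on it. Hence
\[
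\E(|x_t|^2+|u_t|^2)\le C\sum_k\E\bigl[(1+|x_{t_k}|^2)\ind_{\{t_k\le t<t_{k+1}\}}\bigr]
\le C+Ce^{-\gamma t}\sum_kc_k.
\]
This proves~\eqref{eq:exp} for every $\gamma\in(0,-\sad)$.

\medskip\noindent\textbf{The last two assertions.}
Suppose~\eqref{eq:exp} holds with rate $\gamma$. Letting $c\to\infty$ in Lemma~\ref{lem:projection} bounds both $\sup_\zeta J_R(T,\zeta)$ and $J_*(T)$ by $Ce^{-\gamma T}$. With Lemma~\ref{lem:classical}(c), this gives $\sad\le-\gamma$.

Suppose instead that an admissible adaptive feedback achieves~\eqref{eq:weak}. Lemma~\ref{lem:projection} with $c=1$ shows that $J_*$ and each $J_R(\cdot,\zeta)$ are bounded. Lemmas~\ref{lem:classical}(c) and~\ref{lem:subsystem} then give $\sad<\alpha$ for every $\alpha>0$. Hence $\sad\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:riccati}}
\begin{proof}
Let $R=R_S\in\Lset$, so that $S\subseteq\Sset_R$. If $\Sset_R$ carries only one label, that pair is controllable on $R$ by the definition of $R_S$. A deterministic control then has zero cost in~\eqref{eq:J}, and $s_R=-\infty$.

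In the other case of A3$'$, take $\alpha>s_*$ and $G_i,P_i$ as in~\eqref{eq:lyap}. We change the gains of the modes that share a label. If $B_i=0$, put $G_i=0$. If $\im B_i=R$, put $G_i|_R=B_i^+(A_i+\kappa I_n)|_R$, where $B_i^+$ is the pseudoinverse, so that $A_i-B_iG_i=-\kappa I_n$ on $R$. For large $\kappa$, inequality~\eqref{eq:lyap} still holds on $R$ for $i\in\Sset_R$. Now $G_i|_R$ depends only on the label, so the control $U=-G_\theta X$, switched off at $\tau_R$, is allowed in~\eqref{eq:J}. Dynkin's formula stopped at $\tau_R$ gives $J_R(T,\zeta)\le Ce^{\alpha T}$ for all $\zeta$. Thus $s_R\le s_*$ in both cases, and $\sad=s_*$.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:classical}(b), strong adaptive stabilizability is now equivalent to $s_*<0$ and to positive definite solvability of~\eqref{eq:riccati}. It implies adaptive stabilizability, which implies non-adaptive stabilizability. Under A1--A2 alone, non-adaptive stabilizability implies that~\eqref{eq:riccati} has a positive definite solution~\cite[Theorem~3.1, (ii)$\Rightarrow$(iii), and Remark~3.2]{ZGuo}. This closes the cycle.

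It remains to check (a)--(d). If $R=\{0\}$, there is only one label. Let $R\ne\{0\}$, and suppose that two modes $i\ne j$ share a label on $R$. For every $L$ we then have $F_iR\subseteq R$ and $(F_i-F_j)R=0$, which contradicts A3. We also have $A_i^kB_i=A_j^kB_j$ for all $k\ge0$, which contradicts (b). If $N=2$, all modes have the same label. If $n=1$ or (d) holds, then $\dim R=1$, so $\im B_i$ is $\{0\}$ or $R$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For nondegenerate noise independent of the chain, strong adaptive stabilizability and the optimal decay rate are determined by $\sad$, whether or not the modes can be distinguished. At large states, relatively small probing inputs recover all the information that control can produce. Any remaining loss is confined to finitely many controllable subspaces on which modes coincide. Under A3$'$ there is no loss and the Riccati equations decide the problem. Without A3$'$, the answer can depend on the noise covariance. The boundary case in Remark~\ref{rem:limits} and the construction of explicit controllers remain open.

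\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix~\csname the#1\endcsname\quad}
\makeatother

\section{Proof of Theorem~\ref{thm:example}}\label{app:noise}
Let $e_1,e_2,e_3$ be the standard basis and $a=0.45$. Take
\begin{gather*}
A_2=A_3=A_4=\diag(a,a,-1),\qquad A_1=A_2+e_1e_3^\top,\\
B_1=B_2=e_2,\quad B_3=e_1,\quad B_4=e_1-e_2,\qquad
\Lambda=\begin{pmatrix}-1&0&1&0\\0&-1&0&1\\ \frac14&\frac14&-1&\frac12\\[2pt] \frac14&\frac14&\frac12&-1\end{pmatrix}.
\end{gather*}
The family $\Lset$ consists of three lines, each carrying one label, and the plane $R=\operatorname{span}(e_1,e_2)$. The least-squares values of the lines are zero, so $\sad=\max\{s_*,s_R\}$. For the plane, $\Sset_R=\Sset$ and the label classes are $\{1,2\}$, $\{3\}$, and $\{4\}$.

Define linear forms $d_1=d_2=e_1^\top$, $d_3=e_2^\top$, and $d_4=-(e_1+e_2)^\top$. Then $d_1+d_3+d_4=0$ and $d_iB_i=0$. In mode $i$, every noise-free trajectory in $R$ therefore satisfies $d_i\dot y=a\,d_iy$.

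\medskip\noindent\textit{The observed mode.}
Put $1'=4'=3$ and $2'=3'=4$. Since $d_{i'}B_i\ne0$, there are gains $G_i$ with $G_ie_3=0$ such that $d_{i'}\dot y=-\kappa\,d_{i'}y$ on $R$ in mode $i$. Let
\[
V_i(y)=w_i(d_iy)^2+0.005\,(d_{i'}y)^2,\qquad w_1=w_2=0.1,\quad w_3=w_4=1.
\]
These forms are positive definite on $R$. There the closed-loop generator maps $V_i$ to
\[
-0.1\,w_i(d_iy)^2-0.005\,(2\kappa+1)(d_{i'}y)^2+\sum_{j\ne i}\lambda_{ij}V_j(y).
\]
When $d_{i'}y=0$ and $|d_iy|=1$, this equals $-0.005$ for $i=1,2$ and $-0.04625$ for $i=3,4$. It is thus negative definite on $R$ for large $\kappa$. Adding $c(e_3^\top y)^2$ to every $V_i$ adds $-2c(e_3^\top y)^2$ to its image under the generator. For large $c$ we obtain~\eqref{eq:lyap} on $\R^3$ with $\alpha=0$. Hence $s_*<0$.

\medskip\noindent\textit{Small $\sigma$.}
Take $\zeta=0$ and any control in~\eqref{eq:J}, and work under $\Prob_3$. Put $y_t=X_te_2$ and $\rho_t=d_{\theta_t}y_t$. Then $\rho_0=1$, and $\dot\rho=a\rho$ between jumps. Every jump changes the label. The jump times $t_1<t_2<\cdots$ form a rate-one Poisson process, independent of the sequence of modes; put $t_0=0$. The third coordinate $\chi$ of $z^0$ is an Ornstein--Uhlenbeck process with $\E\chi_t^2\le\sigma^2/2$. It is independent of $\theta$ and of the first two noise coordinates. Condition on $\chi$ and on all the jump times.

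The point $y_{t_k}$ is determined by the observations before $t_k$. Given these, the next label takes one of two values, with probabilities $p_k$ and $1-p_k$. The three forms sum to zero, and $pb^2+(1-p)c^2\ge p(1-p)(b+c)^2$. The conditional mean of $\rho_{t_k}^2$ is therefore at least
\[
p_k(1-p_k)\,e^{2a(t_k-t_{k-1})}\rho_{t_{k-1}}^2.
\]
If the class before $t_k$ is $\{3\}$ or $\{4\}$, then $p_k=\frac12$. If it is $\{1,2\}$, both modes were equally likely on entry, independently of the past. Then $p_k$ is the posterior probability in a test between the signals $\chi$ and $0$, observed in unit white noise on $[t_{k-1},t_k]$. For the two Gaussian laws $Q_1,Q_2$ of this test,
\[
\E\sqrt{p_k(1-p_k)}=\frac12\int\sqrt{dQ_1\,dQ_2}=\frac12\exp\Bigl(-\frac18\int_{t_{k-1}}^{t_k}\chi_t^2\,dt\Bigr).
\]
In both cases, the mean of $p_k(1-p_k)$ given the observations through $t_{k-1}$ is at least $\frac14\exp(-\frac14\int_{t_{k-1}}^{t_k}\chi_t^2dt)$.

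Let $n_T$ be the number of jumps up to $T$. Iterating, removing the conditioning, and applying Jensen's inequality gives
\[
\E_3\rho_T^2\ge e^{2aT}\,\E\bigl[4^{-n_T}\bigr]\,\E\exp\Bigl(-\frac14\int_0^T\chi_t^2\,dt\Bigr)
\ge\exp\Bigl(\bigl(0.9-\tfrac34-\tfrac{\sigma^2}8\bigr)T\Bigr).
\]
Since $\rho_T^2\le2\|X_T\|^2$, we get $s_R\ge0.025$ for $\sigma\le1$. Theorem~\ref{thm:main} then excludes~\eqref{eq:weak}.

\medskip\noindent\textit{Large $\sigma$.}
Let $\Psi$ solve the equation in~\eqref{eq:J} with $U=-G_\theta\Psi$, for the gains above. Fix an integer $T$ with $\Eb\|\Psi_T\|^2<1$. Let $\zeta$ be arbitrary and let $\chi$ be the third coordinate of $z^\zeta$.

At the end of $I_l$, choose $j\in\{1,2\}$ to minimize $|e_1^\top r_{jl}(z^\zeta,0)|$. If $\theta$ is constantly $1$ or $2$ on $I_l$, this choice is correct whenever
\[
\Bigl|\int_{I_l}\chi_t\,dt\Bigr|>2\,\bigl|e_1^\top(W_{(l+1)h}-W_{lh})\bigr|.
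\]
The integral is Gaussian, independent of the right side, and has variance at least $\sigma^2\int_0^h(1-e^{-s})^2ds$. The inequality thus fails with probability at most $C_h/\sigma$, uniformly in $\zeta$ and $l$.

Let $\hat\theta_t=\theta_t$ when the class is $\{3\}$ or $\{4\}$. Otherwise let $\hat\theta_t$ be the latest choice, or $1$ on $I_0$. The control $U=-G_{\hat\theta}X$ is allowed in~\eqref{eq:J}. Gronwall's inequality and the error bound give
\[
\|X_T-\Psi_T\|\le C\int_0^T\ind_{\{\hat\theta_t\ne\theta_t\}}dt,\qquad
\Eb\int_0^T\ind_{\{\hat\theta_t\ne\theta_t\}}dt\le C\Bigl(h+\frac{C_h}\sigma\Bigr),
\]
with $C$ independent of $h,\sigma,\zeta$. Take $h$ small and then $\sigma$ large. Then $J_R(T,\zeta)<1$ for all $\zeta$, so condition (iii) of Theorem~\ref{thm:main} holds.\qed

\section{An Example of Condition A3$'$}\label{app:cross}
In the system of Appendix~\ref{app:noise}, add a second input that acts only in modes $3$ and $4$:
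\[
B_1=B_2=(e_2,\,0),\qquad B_3=(e_1,\,e_3),\qquad B_4=(e_1-e_2,\,e_3).
\]
Only modes $1$ and $2$ can share a label, and only on a subspace of $e_3^\perp$. The only such member of $\Lset$ is $R=\operatorname{span}(e_2)$, for which $\Sset_R=\{1,2\}$. Thus A3$'$ holds, while the shared label rules out cases (a) and (b) of Theorem~\ref{thm:riccati}. We still have $s_*<0$, so the system is strongly adaptively stabilizable for every $\Sigma\succ0$. No input applied in modes $1$ and $2$ reaches the coordinate that separates them. The controller can excite that coordinate only in the other two modes.

\section{Proof of Lemma~\ref{lem:projection}}\label{app:projection}
Restrict all paths to $[0,T]$ and write $z=z^\zeta$. Let $\Prob'$ be the normalized restriction of $\bar\Prob$ to $\{T<\tau_R\}$. Under $\Prob'$, the process $W$ is still a Brownian motion independent of $\theta$. Let $(x^\xi,u^\xi)$ be the closed loop from $\xi\in\zeta+R$. By~\eqref{eq:split}, $x^\xi-z$ stays in $R$.

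Let $\tilde A_t=A_j$, where $j$ is the smallest mode with label $\ell_t$. Put $b_t=(A_{\theta_t}-\tilde A_t)z_t$ and $w_t=\int_0^tb_s\,ds+DW_t$. Since $A_{\theta_t}-\tilde A_t$ vanishes on $R$,
\begin{equation}\label{eq:reduced}
dz_t=\tilde A_tz_t\,dt+dw_t,\qquad
dx^\xi_t=\bigl(\tilde A_tx^\xi_t+B_{\theta_t}\mu_t(x^\xi_{[0,t]})\bigr)dt+dw_t.
\end{equation}
The coefficients of both equations depend on $\theta$ only through $\ell$, and $w$ does not depend on $\xi$.

Given $\theta$, the process $b$ is Gaussian with bounded mean and covariance, so Novikov's condition holds on short intervals. By Girsanov's theorem there is an equivalent measure $\mathbb Q$ under which $w$ is a Brownian motion with covariance $\Sigma$ for the filtration $\sigma(\theta)\vee\mathcal G_t$. The density
\[
\frac{d\Prob'}{d\mathbb Q}=\exp\Bigl(\int_0^Tb_t^\top\Sigma^{-1}dw_t-\frac12\int_0^Tb_t^\top\Sigma^{-1}b_t\,dt\Bigr)
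\]
is a function of $(\theta,w)$.

Under $\mathbb Q$ and given $\theta$, the pair $(x^\xi,w)$ is a weak solution of the second equation in~\eqref{eq:reduced}, and its drift is almost surely square-integrable. Such solutions are unique in law. This follows by stopping when the integral of the squared drift reaches a given level and applying Girsanov's theorem; see~\cite[Section~7.2]{LS}. The conditional law of $(x^\xi,w)_{[0,t]}$ given $\theta$ therefore depends only on $\ell_{[0,t]}$.

The increments of $w$ after $t$ are $\mathbb Q$-independent of $\sigma(\theta)\vee\mathcal G_t$. Hence the conditional law of $x^\xi_{[0,t]}$ given $(\theta,w)$ depends only on $(\ell,w)_{[0,t]}$. This conditional law is the same under $\Prob'$, because the density is a function of $(\theta,w)$. By the first equation in~\eqref{eq:reduced}, it follows that
\[
\bar u^\xi_t=\E'[u^\xi_t\mid\theta,w]
\]
is, for almost every $t$, a function of $(\ell,z)_{[0,t]}$.

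Use the same function on all of $\{t<\tau_R\}$, put $\bar u^\xi_t=0$ elsewhere, and take a progressive version. This process is square-integrable under $\bar\Prob$. Indeed, on $\{t<\tau_R\}$, the conditional probability of $\{T<\tau_R\}$ given $\mathcal G_t$ is at least $\min_ie^{\lambda_{ii}T}$.

Define $U_te_p=(\bar u_t^{\zeta+ce_p}-\bar u_t^\zeta)/c$. By linearity,
\[
X_Te_p=c^{-1}\,\E'\bigl[x_T^{\zeta+ce_p}-x_T^\zeta\mid\theta,w\bigr]\qquad\text{on }\{T<\tau_R\}.
\]
Jensen's inequality gives~\eqref{eq:projection}. For $J_*$, use $\bar u^\xi_t=\E[u^\xi_t\mid\theta]$ in the same way. It depends only on $\theta_{[0,t]}$, since $W$ and $\theta$ are independent.\qed

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}
Let $(y,v)$ be either $(z^\zeta,0)$, or $(y^{\eta,v},v)$ for a deterministic step input $v$. Take $h$ so small that $v$ is constant on each $I_l$. We first reconstruct $y$ from $Z$.

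Call $l$ \emph{regular} if some $Z_{jl}$ is finite, and let $j(l)$ be the smallest such $j$. An interval without a jump is regular, so the number of other intervals is at most the number $n_T$ of jumps in $[0,T]$. For regular $l$, the residual $\delta_l=r_{j(l)l}(y,v)$ is known from $Z$. It equals $Z_{j(l)l}$ in the first case, and $M_{j(l)l}\eta+L_{j(l)l}v=0$ in the second. Put $\hat y_0=y_0$ and
\[
\hat y_{l+1}=\hat y_l+h\bigl(A_{j(l)}\hat y_l+B_{j(l)}v^{(l)}\bigr)+\delta_l
\]
for regular $l$. Put $\hat y_{l+1}=\hat y_l$ otherwise.

Let $\omega$ be the modulus of continuity of $y$ on $[0,T]$, let $a=\max_i\|A_i\|$, and let $\epsilon_l=|\hat y_l-y_{lh}|$. A regular step gives $\epsilon_{l+1}\le(1+ah)\epsilon_l+ah\,\omega(h)$. Any other step gives $\epsilon_{l+1}\le\epsilon_l+\omega(h)$. Therefore, almost surely,
\[
\max_l\epsilon_l\le e^{aT}(aT+n_T)\,\omega(h)\longrightarrow0\qquad(h\to0).
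\]
Moreover, $\hat y_l$ is a Borel function of $(Z_{jl'})_{l'<l}$.

Consider processes $F\ind_{[t,t')}$, where $t<t'$ are dyadic and $F$ is a bounded continuous function of finitely many generators of $\mathcal Z^{\zeta,\eta}$ evaluated at dyadic times up to $t$. Finite sums of such processes are dense among the square-integrable progressive inputs. In such a sum, replace each generator by its reconstruction. By bounded convergence, the result tends to the original sum in $L^2$ as $h\to0$. Its value on $I_l$ is a bounded Borel function of $(Z_{jl'})_{l'<l}$. Continuous functions on the compact metric space $\mathbb K^{Nl}$ are dense in $L^2$ of every finite Borel measure. This proves (a).

For (b), the same recursion reconstructs $z^\zeta$ from $Z^\circ$. The right-continuous process $\ell$ is determined by its values at dyadic times, and these are arguments of the labelled rules. The rest of the argument is unchanged.\qed

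\section{Proof of Lemma~\ref{lem:active}}\label{app:active}
(a) For $s\le t$ we have $\mathcal R_t\supseteq\Phi(t,s)\mathcal R_s$. Equality holds when $s,t$ lie in one holding interval of a mode $i$, because $R_{\{i\}}\subseteq\mathcal R_s$ is $A_i$-invariant. Also, $\Phi(t,s)R=R$ if $\theta$ stays in $\Sset_R$ on $[s,t)$. Both assertions follow.

\medskip
(b) Fix $t>0$; almost surely it is not a jump time. The differences $y^{\eta,v}-y^{\eta,0}$ on $[0,t]$ determine the kernel $H(t',s)=\Phi(t',s)B_{\theta_s}$ for $s<t'\le t$. The columns of $H(t,s)$, $s<t$, span $\mathcal R_t$. Further, $B_{\theta_t}=H(t,t-)$, and the left derivative of $H(t,s)$ in $t$ is $A_{\theta_t}H(t,s)$. Thus $\mathcal R_t$, $B_{\theta_t}$, and $A_{\theta_t}|_{\mathcal R_t}$ are all determined. They decide which subspaces are active and give the labels. The case $t=0$ follows from (a) and right-continuity of the filtration.

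\medskip
(c) We first adapt the single-sequence argument of~\cite{SGL,XW}. Fix a nonempty $S\subseteq\Sset$. For a word $i_1\cdots i_p$ in $S$ and durations $t\in\R^p$, put
\[
\mathcal V(t)=\sum_{k=1}^pe^{A_{i_p}t_p}\cdots e^{A_{i_{k+1}}t_{k+1}}R_{\{i_k\}}\subseteq R_S.
\]
Let $\Gamma$ be the group generated by $e^{A_is}$ for $i\in S$ and $s\in\R$. The sum of all $gR_{\{j\}}$, with $g\in\Gamma$ and $j\in S$, is invariant under each $A_i$, $i\in S$. It therefore equals $R_S$. Choose $g_k,j_k$ with $R_S=\sum_{k=1}^ng_kR_{\{j_k\}}$.

Form a word as follows: $j_1$ with duration zero, then a word representing $g_2^{-1}g_1$, then $j_2$ with duration zero, and so on, ending with $j_n$ and a word representing $g_n$. The product following $j_k$ is $g_k$, so $\mathcal V(t)=R_S$ for this word and these real durations. Call it the \emph{basic word} of $S$.

Any word in $S$ that contains the basic word as a subsequence also has $\mathcal V(t)=R_S$ for some $t$, since the extra letters can be given duration zero. The minors of a spanning matrix are analytic in $t$, so the equality holds for almost every $t$. Given the sequence of modes, completed holding times have a joint density. There are countably many words and starting positions. Hence, almost surely, whenever $\theta$ runs through such a word, $\mathcal R$ contains $R_S$ at its end.

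Let $\nu\ge2$ bound the lengths of all basic words. A \emph{stretch} is a finite or infinite union of consecutive holding intervals. We show by induction that a stretch using at most $k$ modes is a union of at most $K_k$ intervals of the required kind. Since $R_{\{i\}}$ is active in mode $i$, we can take $K_1=1$.

Consider a stretch whose set of modes $S$ has $k\ge2$ elements. Remove successive \emph{rounds}, each the shortest initial stretch of what remains that contains all modes of $S$. Stop after $\nu$ rounds, or earlier if no further round exists. A round is a stretch with $k-1$ modes followed by one holding interval. If we stop early, the remainder uses at most $k-1$ modes.

Otherwise $S$ is connected, because two rounds lead from each of its modes to every other within $S$. The $\nu$ rounds contain the basic word as a subsequence. By (a), $R_S\in\Lset$ is then active on the whole remainder. In either case we can take $K_k=\nu(K_{k-1}+1)+K_{k-1}$. Setting $K=K_N$ proves (c).\qed

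\end{document}
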